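\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Li}{Li}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ds}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ox}{\overline{x}}
\newcommand{\Q}{\mathcal{Q}}
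\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{Exact criteria for the consistency of convex PCA in Hilbert space,
with applications to Wasserstein GPCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campbell and Wong proved that global and nested convex PCA are consistent when the Hilbert space is finite dimensional, the state space is compact and the reference point is interior. They left the infinite dimensional case open. We treat arbitrary closed convex subsets of a separable Hilbert space. First, we show that finite dimension and compactness can both be dropped. Second, we determine the role of the interior. At the mean of a nondegenerate distribution, nested convex PCA is consistent in measure if and only if this point is interior. For global convex PCA, and for the orthogonal directions that are computed in practice, the exact condition is a weaker stability property of the state space. Third, we verify this property for the Wasserstein space of any closed interval, and obtain consistency as sample size and resolution grow at arbitrary relative rates. In contrast, the second nested Wasserstein component can be inconsistent under i.i.d.\ sampling. We give a sufficient condition that rules this out.
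\end{abstract}

\section{Introduction}

This paper concerns the consistency of \emph{convex principal component analysis} (CPCA). The data lie in a closed convex subset $X$ of a Hilbert space $H$, and are approximated by a low dimensional convex subset of $X$ through a reference point $\ox$, usually the mean. \citet{BGKL17} introduced the method in order to define geodesic PCA (GPCA) for probability distributions on an interval. In that application $X$ is a set of quantile functions, so it is infinite dimensional and has empty interior. This is the source of the difficulty: an arbitrarily small shift or tilt of a line can remove most of its intersection with $X$.

\citet{CW22} pointed out that the consistency proof of \citet{BGKL17} translates a component out of $X$. They repaired the argument, and extended it to nested components, under three assumptions: $\dim H<\infty$, $X$ is compact, and $\ox\in\intt X$ (their Theorems 3.2 and 3.3). They list infinite dimensional analogues of these theorems as an open problem (their Section 7). They also leave open the joint limit of sampling and discretization (their Remark 3.5).

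\subsection{Main contributions and organization of the paper}

Section \ref{sec:cpca} recalls the global and nested problems. We treat the successive choice of orthogonal directions as a third, \emph{sequential}, problem, because it turns out to differ from the nested one. All three have solutions on every closed convex set.

Section \ref{sec:infinite} gives necessary and sufficient conditions for consistency at a reference point $\ox$, with no assumption of finite dimension or compactness:
\begin{center}
\begin{tabular}{lll}
\hline
Formulation & Consistent if and only if & \\
\hline
nested, any order $k\ge2$ & $\ox\in\intt X$ & Theorem \ref{thm:nested}\\
global, order $k$ & $X$ is $k$-stable at $\ox$ & Theorem \ref{thm:global}\\
sequential, all orders & $X$ is $1$-stable at $\ox$ & Theorem \ref{thm:sequential}\\
\hline
\end{tabular}
\end{center}
Here $k$-stability means that $k$-dimensional convex subsets through $\ox$ can be approximated by such subsets through nearby points. The first and third lines assume that $\ox$ is \emph{central}, as is the mean of every distribution not carried by a closed hyperplane. The positive results also cover the joint limit. Example \ref{ex:global} shows that the gap in \citet{BGKL17} cannot be closed for general compact $X$, even for i.i.d.\ samples.

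Section \ref{sec:gpca} treats Wasserstein GPCA. The Wasserstein space of a closed interval is $k$-stable at every point. Hence the global components are strongly consistent, and so are the sequential directions if the barycenter has no atoms. On the other hand, the second nested component is almost surely inconsistent for a random distribution on three points. It is consistent when the first component is unique and two-sided and the derivatives of the quantile functions are dominated by a fixed measure.

Section \ref{sec:conclusion} lists the questions that remain. The longer proofs are in the Appendix.

\subsection{Related literature}

The closest results are those of \citet{BGKL17} and \citet{CW22}, and we follow their variational scheme of a lower bound combined with a recovery sequence. The sequential problem is the one solved by the iterative algorithm of \citet{CSBCP18} and by the algorithm of \citet{CW22}. For methods based on an unconstrained covariance operator, convergence results are given by \citet{PB22} and \citet{XZKC26}. \citet{HE18} prove consistency of backward nested descriptors for manifold and stratified data.

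Our $k$-stability is a pointwise, higher dimensional variant of the classical stability of convex sets, that is, openness of the midpoint map \citep{V73,OB76,P77,CP78}. In particular, the case $k=1$ of Proposition \ref{prop:wstable}(i) for a compact interval is essentially the known stability of Bauer simplices. Our total variation estimate, Lemma \ref{lem:tv}, adapts the $L^1$ contraction argument of \citet{BS73}; see \citet{YB19} for related contraction properties of isotonic regression.

\section{Convex PCA}\label{sec:cpca}

Throughout, $H$ is a separable real Hilbert space, $X\subset H$ is closed and convex, and $k$ is an integer with $1\le k\le\dim X$. Dimension always means affine dimension. After translating and shrinking $H$, we assume that the affine hull of $X$ is dense. We write $\ds(x,C)$ for the distance to a set and $\Pi_C$ for the projection onto a closed convex set.

Let $CC_k(X)$ consist of the nonempty closed convex subsets of $X$ of dimension at most $k$, and $CC_{\ox,k}(X)$ of those containing $\ox$. We write $C_n\to C$ if $\ds(\cdot,C_n)\to\ds(\cdot,C)$ uniformly on bounded sets. For bounded $X$ this is Hausdorff convergence. We also use the lower limit
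\[
\Li C_n=\{z\in H:\ds(z,C_n)\to0\},
\]
which is closed, and is convex if the $C_n$ are.

Let $\mathcal P_2(X)$ be the space of probability measures on $X$ with finite second moment, with the Wasserstein metric $W_2$. Put $J(C;\mu)=\int\ds^2(x,C)\dd\mu(x)$. Since $\ds(\cdot,C)$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
\big|J(C;\mu)^{1/2}-J(C;\nu)^{1/2}\big|\le W_2(\mu,\nu).
\end{equation}

\begin{definition}[Convex PCA]\label{def:cpca}
Let $\ox\in X$ and $\mu\in\mathcal P_2(X)$. The three problems of order $k$ are as follows.
\begin{itemize}
\item[(i)] (Global) Minimize $J(\cdot;\mu)$ over $CC_{\ox,k}(X)$.
\item[(ii)] (Nested) Put $C_0=\{\ox\}$. For $j=1,\dots,k$, choose $C_j$ to minimize $J(C;\mu)$ subject to $C_{j-1}\subset C\in CC_j(X)$.
\item[(iii)] (Sequential) For $j=1,\dots,k$, choose $p_j$ to minimize $V(p)=J((\ox+\R p)\cap X;\mu)$ over unit vectors $p$ orthogonal to $p_1,\dots,p_{j-1}$.
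\end{itemize}
The optimal sets in (i) and (ii) are called convex principal components (CPCs).
\end{definition}

\begin{proposition}[Existence]\label{prop:existence}
All the minima in Definition \ref{def:cpca} are attained.
\end{proposition}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

\begin{remark}\label{rem:different}
Proposition 3.4 of \citet{BGKL17} asserts that $(\ox+\spn\{p_1,\dots,p_j\})\cap X$ is a nested CPC. This can fail even in $\R^3$ with $\ox\in\intt X$; see Example \ref{ex:different}. Problems (ii) and (iii) therefore need separate consistency theorems.
\end{remark}

\section{Infinite dimensional CPCA}\label{sec:infinite}

\subsection{Consistency in measure}

A \emph{perturbation} of $(\ox,\mu)$ is a sequence $(\ox_n,\mu_n)$ converging to it in $X\times\mathcal P_2(X)$. Solutions need not be unique, so we define consistency through subsequences.

\begin{definition}[Consistency]
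A problem of order $k$ is consistent along a perturbation if the following holds for every choice of solutions for $(\ox_n,\mu_n)$: each subsequence has a further subsequence along which the solutions and their objective values converge to a solution for $(\ox,\mu)$ and its objective values. The problem is consistent at $\ox$ if it is consistent along every perturbation of every $(\ox,\mu)$ with $\dim(\{\ox\}\cup\supp\mu)\ge k$.
\end{definition}

Without the condition on the support, the last component can wander even in ordinary PCA. The next result covers the global problem and each step of the nested problem. For $B\in CC_k(X)$ let
\[
m_k(B;\mu)=\inf\{J(C;\mu):B\subset C\in CC_k(X)\}.
\]

\begin{theorem}[Abstract consistency without compactness]\label{thm:abstract}
Let $B_n,B\in CC_k(X)$ with $B_n\to B$, and let $\mu_n\to\mu$ in $\mathcal P_2(X)$. Assume:
\begin{itemize}
\item[(R)] If $B\subset C\in CC_k(X)$, there are $C_n'$ with $B_n\subset C'_n\in CC_k(X)$ and $C\subset\Li C_n'$.
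\end{itemize}
Then $m_k(B_n;\mu_n)\to m_k(B;\mu)$, and accumulation points of minimizers are minimizers. If also $\dim(B\cup\supp\mu)\ge k$, then every sequence of minimizers has a convergent subsequence, and its limit has dimension $k$.
\end{theorem}

The proofs of the theorems in this subsection are in Appendix \ref{app:three}. Our criteria use two geometric notions.

\begin{definition}
Let $\ox\in X$.
\begin{itemize}
\item[(i)] The space of two-sided directions is $E_{\ox}=\{e\in H:\ox\pm te\in X\text{ for some }t>0\}$. We call $\ox$ central if $E_{\ox}$ is dense in $H$.
\item[(ii)] $X$ is $k$-stable at $\ox$ if, for every $\ox_n\to\ox$ in $X$ and every $C\in CC_{\ox,k}(X)$, there are $C_n\in CC_{\ox_n,k}(X)$ with $C\subset\Li C_n$.
\end{itemize}
\end{definition}

Call $\mu$ \emph{nondegenerate} if no closed hyperplane has full $\mu$-measure.

\begin{lemma}\label{lem:central}
(i) The mean of a nondegenerate $\mu\in\mathcal P_2(X)$ is central. (ii) If $\ox\in\intt X$, or if $X$ is polyhedral, then $X$ is $k$-stable at $\ox$ for every $k$.
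\end{lemma}
\begin{proof}
(i) Let $\ox$ be the mean, $h\perp E_{\ox}$ and $\varphi(x)=\frac12\sgn\langle h,x-\ox\rangle$. The probability measures $(1\pm(\varphi-\int\varphi\dd\mu))\mu$ have means $\ox\pm e\in X$, where $e=\int\varphi(x)(x-\ox)\dd\mu$. Thus $0=2\langle h,e\rangle=\int|\langle h,x-\ox\rangle|\dd\mu$, and $h=0$.

(ii) Choose $\epsilon_n\downarrow0$ with $(\ox_n-\ox)/\epsilon_n\to0$. In both cases $y_n=\ox+(\ox_n-\ox)/\epsilon_n$ is eventually in $X$. Take $C_n=(1-\epsilon_n)C+\epsilon_ny_n$.
\end{proof}

Our main theorem removes two of the three assumptions of \citet[Theorem 3.3]{CW22} and shows that the third is necessary.

\begin{theorem}[Consistency of nested CPCA]\label{thm:nested}\
\begin{itemize}
\item[(i)] If $\ox\in\intt X$, then nested CPCA of every order is consistent at $\ox$.
\item[(ii)] Suppose $\ox$ is central and $\ox\notin\intt X$. There are $c>0$, a nondegenerate $\mu$, and finitely supported $\mu_n\to\mu$, all with mean $\ox$, such that all second nested CPCs $C_{n,2}$ for $(\ox,\mu_n)$ and $C_2$ for $(\ox,\mu)$ satisfy
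\[
\liminf_{n\to\infty}J(C_{n,2};\mu_n)\ge J(C_2;\mu)+c.
\]
Hence nested CPCA is not consistent at $\ox$ for any order $k\ge2$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $k\ge2$ and use means as reference points. Nested CPCA of order $k$ is consistent along every sequence $\mu_n\to\mu$ with nondegenerate limit if and only if $\intt X\ne\emptyset$. For compact $X$, this holds if and only if $\dim X<\infty$.
\end{corollary}
\begin{proof}
If $\intt X\ne\emptyset$, every boundary point has a supporting hyperplane. So the mean of a nondegenerate measure is interior, and part (i) applies. If $\intt X=\emptyset$, apply part (ii) at the mean of a measure in $\mathcal P_2(X)$ with support $X$.
\end{proof}

The other two problems do not need interior points. For the global problem, condition (R) is exactly $k$-stability, and it is also necessary.

\begin{theorem}[Consistency of global CPCA]\label{thm:global}
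Global CPCA of order $k$ is consistent at $\ox$ if and only if $X$ is $k$-stable at $\ox$. In that case, for every $\mu\in\mathcal P_2(X)$, whatever its support, and every perturbation of $(\ox,\mu)$, the optimal values converge and accumulation points of global CPCs are global CPCs.
\end{theorem}

\begin{example}[Compactness does not suffice, even for i.i.d.\ samples]\label{ex:global}
Let $\Q\subset L^2(0,1)$ be the compact set of nondecreasing functions with values in $[0,1]$. Put
\[
L=\{r\mapsto r+t\sin\pi r:|t|\le2/\pi\},\qquad X=\conv(\Q\cup L).
\]
Then $X$ is compact and $L\not\subset\Q$. Let $\mu$ be the law of $\mathbf 1_{(U,1)}$ with $U$ uniform on $(0,1)$. Its mean is $\ox(r)=r$ and its covariance is that of the Brownian bridge. The projections onto the unique principal line are $r+\frac2\pi\cos(\pi U)\sin\pi r$, and their law has support $L$. So every first CPC contains $L$.

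The sample mean $\ox_n$ is a step function. If $\ox_n=(1-\beta)q+\beta l$ with $q\in\Q$ and $l\in L$, then $(1-\beta)q'+\beta l'=0$ almost everywhere. As $q'\ge0$ and $\int_0^1l'=1$, this forces $\beta=0$. Hence a segment in $X$ containing $\ox_n$ either lies in $\Q$ or has $\ox_n$ as an endpoint. No limit of such segments contains $L$. Almost surely, therefore, no accumulation point of the empirical first CPCs is optimal.
\end{example}

\begin{theorem}[Consistency of sequential CPCA]\label{thm:sequential}
Let $\ox$ be central. Sequential CPCA of every order is consistent at $\ox$ if and only if $X$ is $1$-stable at $\ox$. The convergence of the directions is in norm.
\end{theorem}

\subsection{Consistency of finite dimensional approximation}

Let $H_N$ be increasing finite dimensional subspaces with dense union, and let $\Pi_N$ be the orthogonal projections onto them. As in \citet{CW22}, assume $\Pi_NX\subset X$.

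\begin{theorem}[Joint limit]\label{thm:joint}
Suppose one of the three problems of order $k$ is consistent at $\ox$. Let $(\ox_n,\mu_n)\to(\ox,\mu)$ with $\dim(\{\ox\}\cup\supp\mu)\ge k$, and let $N=N_n\to\infty$ at any rate. Then the conclusion of consistency holds for the solutions of the same problem posed in $H_N$, with state space $\Pi_NX$, reference point $\Pi_N\ox_n$ and measure $(\Pi_N)_\#\mu_n$.
\end{theorem}
\begin{proof}
A solution in $H_N$ also solves the problem on $X$ with the same data. Indeed, replace a competing set $C$ by the closure of $\Pi_NC$. This does not increase its dimension or its distance from any point of $H_N$. It also preserves containment of a subset of $H_N$ and orthogonality to a vector of $H_N$. Finally, the projected data form a perturbation of $(\ox,\mu)$, since $\Pi_N\ox_n\to\ox$ and
\[
W_2((\Pi_N)_\#\mu_n,\mu)\le W_2(\mu_n,\mu)+\Big(\int\|\Pi_Nx-x\|^2\dd\mu\Big)^{1/2}\to0.\qedhere
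\]
\end{proof}

\section{Wasserstein GPCA}\label{sec:gpca}

Let $\Omega\subset\R$ be a closed interval with endpoints $-\infty\le a<b\le\infty$. Quantile functions identify $(\mathcal P_2(\Omega),W_2)$ isometrically with the closed convex set
\[
\Q=\Q(\Omega)=\{x\in L^2(0,1):x\text{ is nondecreasing with values in }\Omega\}.
\]
Wasserstein GPCA is CPCA on $\Q$, and means in $\Q$ correspond to Wasserstein barycenters. In the sampling results below, $\mu\in\mathcal P_2(\Q)$ has mean $\ox$, and $\mu_n$ and $\ox_n$ are the empirical measure and mean of $n$ independent draws from $\mu$. They almost surely form a perturbation of $(\ox,\mu)$. Proofs are in Appendix \ref{app:four}.

\subsection{Global components and principal directions}

\begin{proposition}\label{prop:wstable}
(i) $\Q$ is $k$-stable at every point, for every $k$. (ii) The quantile function of an atomless distribution is central.
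\end{proposition}

Averaging over the cells of a dyadic partition maps $\Q$ into itself. Theorems \ref{thm:global}, \ref{thm:sequential} and \ref{thm:joint} therefore give the following.

\begin{corollary}[Strong consistency]
Let $\dim\supp\mu\ge k$. Global GPCA of order $k$ is almost surely consistent along $(\ox_n,\mu_n)$. If the barycenter is atomless, so is sequential GPCA of order $k$. Both statements remain true when the data are discretized on dyadic partitions whose mesh tends to zero at any rate.
\end{corollary}

\subsection{Nested components}

Since $\intt\Q=\emptyset$, nested GPCA is not consistent in measure. The perturbation in Theorem \ref{thm:nested}(ii) is chosen adversarially, but on $\Q$ sampling alone can cause the failure.

\begin{theorem}[Inconsistency under sampling]\label{thm:negative}
Let $\Omega=[-1,1]$ and $0<\tau\le1/8$. Let $\xi,\zeta,U$ be independent, with $\xi,\zeta$ uniform on $\{0,1\}$ and $U$ uniform on $(3/4,3/4+\tau)$. Let $\mu$ be the law of the quantile function
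\[
-\xi\mathbf 1_{(0,1/2)}+\zeta\mathbf 1_{(U,1)}.
\]
The first CPC of $\mu$ is unique, and every second nested CPC has $J(C_2;\mu)\le\tau/12$. However, there is an absolute constant $c>0$ such that, almost surely, all second empirical nested CPCs satisfy
\[
\liminf_nJ(C_{n,2};\mu_n)=\liminf_nJ(C_{n,2};\mu)\ge c.
\]
\end{theorem}

As $\tau\downarrow0$, the ratio of the achieved cost to the optimal cost is unbounded. The data are distributions on $\{-1,0,1\}$, and the cause of the failure is that their quantile functions jump at different places.

To state a positive result, let $M(x)$ be the Stieltjes measure of $x\in\Q$ on $(0,1)$. Add to it the mass $x(0+)-a$ at $0$ if $a$ is finite, and the mass $b-x(1-)$ at $1$ if $b$ is finite.

\begin{theorem}[Consistency for dominated data]\label{thm:positive}
Let $\Omega$ be compact and $\dim\supp\mu\ge2$. Suppose that:
\begin{itemize}
\item[(i)] the first CPC of $\mu$ is unique as a set, and $\ox$ is not one of its endpoints;
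\item[(ii)] there is a finite measure $\rho$ on $[0,1]$ with $M(x)\ll\rho$ for $\mu$-almost every $x$.
\end{itemize}
Then nested GPCA of order $2$ is almost surely consistent along $(\ox_n,\mu_n)$.
\end{theorem}

Uniqueness in (i) requires the projected data to reach both ends of the maximal segment. Condition (ii) holds for absolutely continuous quantile functions. It also holds when the data points are empirical distributions of finite samples of arbitrary sizes, since all jumps are then at rational points. The measure in Theorem \ref{thm:negative} satisfies (i), so (ii) cannot be omitted.

\section{Conclusion and discussion}\label{sec:conclusion}

Consistency of convex PCA depends on the geometry of $X$ at the reference point. It requires neither finite dimension nor compactness. Three questions are not settled here.
\begin{itemize}
\item[(i)] The criteria for nested and sequential CPCA are exact at central points. We do not classify the other boundary points.
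\item[(ii)] We do not know whether Theorem \ref{thm:positive} extends to orders $k\ge3$. Our proof would need convergence of the second component in total variation.
\item[(iii)] Our results are qualitative, and they concern exact minimizers of nonconvex problems. We give no rates and no guarantees for local optimization methods.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proofs from Section \ref{sec:cpca}}\label{app:two}

The following lemma replaces compactness of $X$. Every $C\in CC_{\ox,k}(X)$ can be written as $\ox+UK$, where $U:\R^k\to H$ is a linear isometry and $K\subset\R^k$ is a closed convex set containing $0$.

\begin{lemma}\label{lem:compact}
Let $(\ox_n,\mu_n)\to(\ox,\mu)$ and $C_n=\ox_n+U_nK_n\in CC_{\ox_n,k}(X)$. Along a subsequence, the columns of $U_n$ converge weakly to those of a contraction $U$, and there is $C\in CC_{\ox,k}(X)$ with $C\subset\ox+U\R^k$ such that:
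\begin{itemize}
\item[(i)] $\Li C_n\subset C$ and $J(C;\mu)\le\lim_nJ(C_n;\mu_n)$.
\item[(ii)] If the last inequality is an equality and $\Li C_n\cup\Pi_C(\supp\mu)$ has dimension $k$, then $U_n\to U$ in norm and $C_n\to C$.
\end{itemize}
\end{lemma}
\begin{proof}
Pass to a subsequence along which the columns converge weakly and $K_n\to K$, a closed convex set containing $0$ (Appendix \ref{app:misc}). Let $C$ be the closure of $\ox+UK$. Each point of $\ox+UK$ is a weak limit of points of $X$, so $C\subset X$. Consider the subspace
\[
N=\{t\in\R^k:\|Ut\|=|t|\}=\ker(I-U^*U).
\]
Suppose $\ox_n+U_nt_n\to z$ in norm with $t_n\in K_n$. Then $|t_n|\to\|z-\ox\|$. Any accumulation point $t$ of $(t_n)$ lies in $K$ and satisfies $z=\ox+Ut$, so $t\in N$. Thus $\Li C_n\subset C\cap(\ox+UN)$.

For $x\in H$ and $y_n=x-\ox_n$ we have
\begin{equation}\label{eq:formula}
\ds^2(x,C_n)=\|y_n\|^2-|U_n^*y_n|^2+\ds^2(U_n^*y_n,K_n).
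\end{equation}
Since $U_n^*y_n\to U^*(x-\ox)$, this converges to
\[
\Phi(x)=\|x-\ox-Ut(x)\|^2+\big(|t(x)|^2-\|Ut(x)\|^2\big),\qquad t(x)=\Pi_KU^*(x-\ox).
\]
Clearly $\Phi\ge\ds^2(\cdot,C)$. Dominated convergence and \eqref{eq:lip} give $J(C_n;\mu_n)\to\int\Phi\dd\mu$, which proves (i).

In the case of equality, continuity gives $\Phi=\ds^2(\cdot,C)$ on $\supp\mu$. For $x\in\supp\mu$ this forces $t(x)\in N$ and $\Pi_Cx=\ox+Ut(x)$. The assumption in (ii) then yields $N=\R^k$. So $U$ is an isometry, the columns converge in norm, and \eqref{eq:formula} converges to $\ds^2(\cdot,C)$ uniformly on bounded sets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:existence}]
Apply Lemma \ref{lem:compact}(i) to a minimizing sequence for $m_k(B;\mu)$, with a fixed reference point in $B$. The resulting set contains $B$ and attains the infimum. This covers the global and nested problems. For the sequential problem, take $k=1$ and let $U_n$ be a minimizing sequence of admissible unit vectors. The weak limit $U$ satisfies the orthogonality constraints. If $U\ne0$, then $U/\|U\|$ is optimal. If $U=0$, every admissible unit vector is optimal.
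\end{proof}

From now on we write $\sigma_x=\frac12(\delta_x+\delta_{-x})$.

\begin{example}[The nested and sequential problems differ]\label{ex:different}
In $\R^3$ put $x=e_1/9$, $y=e_1+e_2$, $X=\conv\{\pm x,\pm y,\pm(e_2+e_3)\}$, $\ox=0$ and $\mu=(1-\gamma)\sigma_x+\gamma\sigma_y$. Since $0\in\intt X$, the segment $L_p=X\cap\R p$ is continuous in $p\ne0$. Let $\gamma\downarrow0$. The inequality $V(p_1)\le V(e_1)$ reads
\[
(1-\gamma)\ds^2(x,L_{p_1})\le\gamma\big(\ds^2(y,L_{e_1})-\ds^2(y,L_{p_1})\big).
\]
It gives first $p_1\to e_1$ up to sign, and then $\ds^2(x,L_{p_1})=o(\gamma)$. Thus $X\cap\spn\{p_1,y\}$ has cost $o(\gamma)$, and so does every second nested CPC.

Uniformly over unit $p\perp p_1$ we have $\ds^2(x,L_p)=\|x\|^2+o(\gamma)$. Hence accumulation points of $p_2$ minimize $\ds^2(y,L_p)$ over $p\perp e_1$. This quantity is $1.81$ for $p=\pm e_2$ and $1.5$ for $p=e_2+e_3$. So $y$ stays away from $\spn\{p_1,p_2\}$, and the section of $X$ by this plane costs at least a positive multiple of $\gamma$.
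\end{example}

\subsection{Proofs from Section \ref{sec:infinite}}\label{app:three}

\subsubsection{Proof of Theorem \ref{thm:abstract}}

Fix $\ox\in B$ and put $\ox_n=\Pi_{B_n}\ox$, so that $\ox_n\to\ox$. Applying Lemma \ref{lem:compact}(i) to minimizers gives $m_k(B;\mu)\le\liminf_nm_k(B_n;\mu_n)$. For $C$ and $C_n'$ as in (R), we have $\limsup_n\ds(x,C_n')\le\ds(x,C)$ and $\ds(x,C'_n)\le\|x-\ox_n\|$. The reverse Fatou lemma and \eqref{eq:lip} give $\limsup_nJ(C_n';\mu_n)\le J(C;\mu)$. So the values converge.

If minimizers $C_n$ converge to $C$ along a subsequence, then $C=\Li C_n$ along it. This set is admissible by Lemma \ref{lem:compact}(i), and $J(C;\mu)=\lim_nJ(C_n;\mu_n)$. So $C$ is a minimizer.

Now let $\dim(B\cup\supp\mu)\ge k$, let $C_n$ be minimizers, and let $C$ be the set given by Lemma \ref{lem:compact}. It is a minimizer, and equality holds in part (i) of the lemma. The closed convex hull $C'$ of $B\cup\Pi_C(\supp\mu)$ has the same cost as $C$. If $\dim C'<k$, there is $x_0\in\supp\mu\setminus C'$. The closed convex hull of $C'\cup\{x_0\}$ is then admissible and strictly closer to all points near $x_0$, which contradicts optimality. Hence $\dim C'=k$, and Lemma \ref{lem:compact}(ii) applies.\qed

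\subsubsection{Proof of Theorem \ref{thm:nested}(i)}

We use induction on $j$. Suppose that $C_{n,j-1}\to C_{j-1}$ along a subsequence, with $\dim C_{j-1}=j-1$. This holds for $j=1$. If $C_{j-1}\subset C\in CC_j(X)$, then $C\subset\aff C_{j-1}+\R v$ for some $v$. Put
\[
C'_n=X\cap(\aff C_{n,j-1}+\R v).
\]
By taking affine combinations, every $z\in C$ is a limit of points of $\aff C_{n,j-1}+\R v$. If $z\in\intt X$, these points are eventually in $X$. Since $\ox\in C\cap\intt X$, such $z$ are dense in $C$. Thus $C\subset\Li C_n'$, which is (R). Theorem \ref{thm:abstract} gives a further subsequence along which $C_{n,j}$ converges to a $j$th nested CPC of dimension $j$, with convergence of the values.\qed

\subsubsection{Proof of Theorem \ref{thm:nested}(ii)}

We tilt the first principal line slightly, so that it leaves $X$ at a point that a nearly optimal second component would have to contain.

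Translate so that $\ox=0$. Put $S=X\cap(-X)$ and $E=E_0$. The gauge $q$ of $S$ is a seminorm on $E$, and $S=\{q\le1\}$. If $q$ were bounded on the unit sphere of $E$, the closed set $S$ would contain a ball of $H$, because $E$ is dense. So $q$ is unbounded there, and $\dim E=\infty$. A seminorm is bounded on the unit ball of a finite dimensional space. Splitting vectors orthogonally therefore gives
\begin{equation}\label{eq:thin}
\sup\{q(w):w\in E\cap F^\perp,\ \|w\|=1\}=\infty\quad\text{for every finite dimensional }F\subset E.
\end{equation}

\medskip\noindent\emph{Step 1: a plane section.}
Choose orthonormal $g,h\in E$ and $\kappa>0$ such that $\kappa g$ and $y=\kappa(g+h)$ are in $S$. For a unit vector $w\in E$ orthogonal to $g$ and $h$, the projection of $y$ onto $P_w=\spn\{g,h+w\}$ is
\[
y_w=\kappa\big(g+\tfrac12(h+w)\big).
\]
If both $y_w/3$ and $y_{-w}/3$ are in $X$, averaging each with $-(\kappa g+y)/6\in X$ gives $\pm\kappa w/12\in X$. By \eqref{eq:thin} we can therefore fix $w$ with $y_w/3\notin X$.

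Put $Z=X\cap P_w$ and $z=\Pi_Zy=\Pi_Zy_w$. Since $\kappa g\in Z$,
\[
\|z-y_w\|\le\|\kappa g-y_w\|=\|y_w\|/\sqrt3.
\]
If $z=\theta y_w$, then $\theta>1/3$, which contradicts $y_w/3\notin X$. So $P_w$ has an orthonormal basis $u,v\in E$, with $v$ parallel to $y_w$, such that
\[
\langle y,u\rangle=0,\qquad\langle z,u\rangle>0.
\]
Fix $\beta>0$ with $\beta v\in S$. Then fix $\alpha>0$ so small that $q(\alpha u)\le1/4$ and that $3\alpha u$ lies in the relative interior of the triangle $T=\conv\{z,\beta v,-\beta v\}$.

\medskip\noindent\emph{Step 2: the tilt.}
Choose $y_1,y_2,\ldots\in S\cap u^\perp$ of norm at most $1$ whose span is dense in $u^\perp$. By \eqref{eq:thin} there are $w_n\in E$, orthogonal to $u,v,y,y_1,\dots,y_n$, with $\|w_n\|\to0$ and $q(w_n)=3/4$. Changing the sign of $w_n$ if necessary, we have $tw_n\notin X$ for $t>4/3$. Put $x_n=\alpha u+w_n$. Then
\begin{equation}\label{eq:exit}
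x_n\in S,\qquad x_n\to\alpha u,\qquad 3x_n\notin X.
\end{equation}
The last statement holds because $-4\alpha u\in X$, while $\frac47(3x_n)+\frac37(-4\alpha u)=\frac{12}7w_n\notin X$.

\medskip\noindent\emph{Step 3: a gap in cost.}
Let $\mathcal G_n=\{G\in CC_2(X):\pm x_n\in G\}$ and $\nu_\epsilon=(1-\epsilon)\sigma_{\beta v}+\epsilon\sigma_y$. We claim that for some $\epsilon\in(0,1)$,
\begin{equation}\label{eq:gap}
\Delta:=\liminf_n\inf_{G\in\mathcal G_n}J(G;\nu_\epsilon)-J(Z;\nu_\epsilon)>0.
\end{equation}
Otherwise there are $\epsilon_m\downarrow0$, $n_m\to\infty$ and $G_m\in\mathcal G_{n_m}$ with
\[
(1-\epsilon_m)J(G_m;\sigma_{\beta v})+\epsilon_mJ(G_m;\sigma_y)\le\epsilon_mJ(Z;\sigma_y)+\epsilon_m^2.
\]
So $G_m$ contains points $v_m^\pm\to\pm\beta v$, and $\limsup_mJ(G_m;\sigma_y)\le J(Z;\sigma_y)$. Since $0\in G_m$, for large $m$ the set $G_m$ lies in the plane with basis $(x_{n_m},v_m^+)$. This basis converges to $(\alpha u,\beta v)$. Hence, along a subsequence, the bounded sequences $\Pi_{G_m}(\pm y)$ converge to points $z^\pm\in Z$. They satisfy
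\[
\|y-z^+\|^2+\|-y-z^-\|^2\le\ds^2(y,Z)+\ds^2(-y,Z),
\]
so $z^+=z$. Written in these bases, the vertices $\Pi_{G_m}y,v_m^+,v_m^-$ converge to the vertices of $T$, and $(3,0)$ is interior to $T$. Thus $3x_{n_m}\in G_m\subset X$ for some $m$. This contradicts \eqref{eq:exit} and proves the claim.

\medskip\noindent\emph{Step 4: the measures.}
Fix $\epsilon$ as in \eqref{eq:gap}. Choose $\gamma>0$ with $(1-2\gamma)\alpha^2>2\gamma\max\{1,\beta^2,\|y\|^2\}$, and then $0<\gamma'<\gamma\min\{1,\Delta\}$. Put
\[
\mu=(1-\gamma-\gamma')\sigma_{\alpha u}+\gamma\nu_\epsilon+\gamma'\sum_{i\ge1}2^{-i}\sigma_{y_i}.
\]
Define $\mu_n$ by replacing $\alpha u$ with $x_n$, and $y_i$ with $0$ for $i>n$. All these measures have mean $0$, $\mu$ is nondegenerate, and $\mu_n\to\mu$.

The atoms of $\mu_n$ other than $\pm x_n$ are orthogonal to $x_n$. By the choice of $\gamma$, the line $\R x_n$ is the unique first principal line of ordinary PCA. All data project into $[-x_n,x_n]\subset X$. So every first CPC of $\mu_n$ lies on this line and contains $\pm x_n$. Hence $C_{n,2}\in\mathcal G_n$, and
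\[
\liminf_nJ(C_{n,2};\mu_n)\ge\gamma J(Z;\nu_\epsilon)+\gamma\Delta.
\]
In the same way every first CPC of $\mu$ lies in $X\cap\R u\subset Z$. Thus $J(C_2;\mu)\le J(Z;\mu)\le\gamma J(Z;\nu_\epsilon)+\gamma'$. Take $c=\gamma\Delta-\gamma'$.\qed

\subsubsection{Proof of Theorem \ref{thm:global}}

Under $k$-stability, apply Theorem \ref{thm:abstract} with $B_n=\{\ox_n\}$. Conversely, assume consistency, and let $\ox_n\to\ox$ and $C\in CC_{\ox,k}(X)$. Enlarging $C$, we may assume $\dim C=k$. Take $\mu_n=\mu\in\mathcal P_2(X)$ with support $C$. The limiting optimal value is $0$, so global CPCs $C_n$ through $\ox_n$ satisfy $J(C_n;\mu)\to0$. For $z\in C$ and $\epsilon>0$,
\[
(\ds(z,C_n)-\epsilon)_+^2\,\mu\{x:\|x-z\|<\epsilon\}\le J(C_n;\mu).
\]
Hence $C\subset\Li C_n$.\qed

\subsubsection{Proof of Theorem \ref{thm:sequential}}

For $k=1$ the sequential and global optimal values agree, so necessity follows from the preceding proof. Assume $1$-stability and fix a perturbation. Let $V_n$ be the objective for $(\ox_n,\mu_n)$, and let $p_{n,j}$ be its optimal directions.

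\medskip\noindent\emph{Step 1: moving a segment.}
Let $p\ne0$, $s\le0\le t$ and $\ox+[s,t]p\subset X$. We claim there are $d_n\to p$ with $\ox_n+[s,t]d_n\subset X$. If $s=0<t$, take $d_n=p+(\ox-\ox_n)/t$. The case $s<0=t$ is symmetric, and $s=t=0$ is trivial. If $s<0<t$, stability gives points $y_n\to\ox+sp$ and $z_n\to\ox+tp$ of $X$ that are collinear with $\ox_n$. Write $z_n=\ox_n+t\tilde d_n$ and $y_n=\ox_n+s_n\tilde d_n$. Then $\tilde d_n\to p$ and $s_n\to s$, and $d_n=\min\{1,s_n/s\}\tilde d_n$ works for large $n$.

\medskip\noindent\emph{Step 2: restoring orthogonality.}
Suppose inductively that, along a subsequence, $p_{n,i}\to p_i$ for $i<j$, where the $p_i$ are optimal directions for $(\ox,\mu)$. Let $V^*$ be the minimum of $V$ at step $j$. We show that $\limsup_nV_n(p_{n,j})\le V^*$.

The linear map $e\mapsto(\langle e,p_l\rangle)_{l<j}$ on the dense subspace $E_{\ox}$ has dense range in $\R^{j-1}$, so it is onto. Choose $e_i\in E_{\ox}$ with $\langle e_i,p_l\rangle=\delta_{il}$ for $i,l<j$. By Step 1 there are $c>0$ and $e_{n,i}\to e_i$ with $\ox_n\pm ce_{n,i}\in X$.

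Let $p$ attain $V^*$, and let $s,t,d_n$ be as in Step 1. The matrix $(\langle e_{n,i},p_{n,l}\rangle)$ tends to the identity, and $\langle d_n,p_{n,l}\rangle\to0$. So there are $\alpha_{n,i}\to0$ such that, with $r_n=\sum_i\alpha_{n,i}e_{n,i}$, the vector $d_n+r_n$ is orthogonal to $p_{n,1},\dots,p_{n,j-1}$. Choose $\eta_n\downarrow0$ with $\alpha_{n,i}/\eta_n\to0$. Then $\ox_n+[s,t]r_n/\eta_n\subset X$ for large $n$. The vector
\[
d_n'=(d_n+r_n)/(1+\eta_n)
\]
is a convex combination of $d_n$ and $r_n/\eta_n$. Hence $\ox_n+[s,t]d_n'\subset X$, and
\[
V_n(p_{n,j})\le J(\ox_n+[s,t]d_n';\mu_n)\to J(\ox+[s,t]p;\mu).
\]
Letting the segment exhaust $(\ox+\R p)\cap X$ gives the upper bound.

\medskip\noindent\emph{Step 3: convergence in norm.}
By the support condition, there is $x_0\in\supp\mu$ such that $p_1,\dots,p_{j-1},x_0-\ox$ are linearly independent. As above, some $e\in E_{\ox}$ is orthogonal to $p_1,\dots,p_{j-1}$ and has $\langle e,x_0-\ox\rangle=1$. Hence $V^*<J(\{\ox\};\mu)$.

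Apply Lemma \ref{lem:compact} to the sets $(\ox_n+\R p_{n,j})\cap X$, with $U_n=p_{n,j}$. The weak limit $U$ is orthogonal to $p_1,\dots,p_{j-1}$, so
\[
V^*\le J(C;\mu)\le\lim_nV_n(p_{n,j})\le V^*<J(\{\ox\};\mu).
\]
In particular $\Pi_C(\supp\mu)\ne\{\ox\}$. Part (ii) of the lemma gives $p_{n,j}\to U=:p_j$ in norm, and $V(p_j)\le J(C;\mu)=V^*$. This completes the induction.\qed

\subsection{Proofs from Section \ref{sec:gpca}}\label{app:four}

\subsubsection{Proof of Proposition \ref{prop:wstable}}

We use right-continuous versions. Let $\ox\in\Q$ be arbitrary, and let $F$ be the corresponding distribution function. Let $I$ be $(0,1)$ together with $0$ if $a$ is finite and $1$ if $b$ is finite. On $I$, the measure $M(\ox)$ is the image under $F$ of Lebesgue measure on $\Omega$.

(i) Let $\ox_n\to\ox$ in $\Q$. Let $\Q'$ be the convex set of $z\in\Q$ for which $z-\ox$ is constant near each point of $[0,1]\setminus I$. If $\Omega$ is compact, $\Q'=\Q$. For $z\in\Q'$, take the Lebesgue decomposition $M(z)=h_zM(\ox)+M^s(z)$, and put $h_z=1$ outside $I$. Let $\psi_z$ be a primitive of $h_z\circ F$ on $\Omega$. It is nondecreasing. Since $h_z\circ F-1$ is integrable, $\psi_z-\mathrm{id}$ is bounded and continuous. Define
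\[
T_nz=z-\psi_z\circ\ox+\psi_z\circ\ox_n.
\]
The Stieltjes measure of $z-\psi_z\circ\ox$ on $(0,1)$ is $M^s(z)$, so $T_nz$ is nondecreasing. If $a$ is finite, then for almost every $r$,
\[
z(r)-a=M(z)([0,r])\ge\int_{[0,r]}h_z\dd M(\ox)=\psi_z(\ox(r))-\psi_z(a),
\]
so $T_nz\ge a$. Similarly $T_nz\le b$. Thus $T_n:\Q'\to\Q$ is an affine map with $T_n\ox=\ox_n$. Moreover $T_nz\to z$ in $L^2$, by bounded convergence applied to $(\psi_z-\mathrm{id})\circ\ox_n$.

For $z\in\Q$ and small $\epsilon>0$, define $R_\epsilon z$ by freezing $z-\ox$ at its value at $\epsilon$ on $(0,\epsilon)$ if $a=-\infty$, and at its value at $1-\epsilon$ on $(1-\epsilon,1)$ if $b=\infty$. The map $R_\epsilon:\Q\to\Q'$ is affine and fixes $\ox$. Every monotone $x\in L^2(0,1)$ satisfies $\epsilon(x(\epsilon)^2+x(1-\epsilon)^2)\to0$. So $R_\epsilon z\to z$ as $\epsilon\downarrow0$.

Given $C\in CC_{\ox,k}(\Q)$, let $C_n$ be the closure of $T_nR_{\epsilon_n}C$. Choose $\epsilon_n\downarrow0$ so slowly that $T_nR_{\epsilon_n}z\to z$ on a countable dense subset of $C$. Then $C_n\in CC_{\ox_n,k}(\Q)$ and $C\subset\Li C_n$.

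(ii) Let $\varphi$ be Lipschitz with compact support in the interior of $\Omega$. For small $t$, the maps $\mathrm{id}\pm t\varphi$ are nondecreasing from $\Omega$ to $\Omega$, so $\varphi\circ\ox\in E_{\ox}$. If $F$ is continuous, such $\varphi$ are dense in $L^2(\mathrm dF)$. Also $F\circ\ox=\mathrm{id}$, so $\varphi\mapsto\varphi\circ\ox$ is an isometry from $L^2(\mathrm dF)$ onto $L^2(0,1)$.\qed

\subsubsection{The first component in total variation}

From now on $\Omega=[a,b]$ is compact. Then $\Q$ is compact, and $M$ is an affine bijection from $\Q$ onto the nonnegative measures on $[0,1]$ of mass $b-a$. For $w$ of bounded variation on $(0,1)$, let $Dw$ be the distributional derivative of its extension by zero. Thus $D(x-x')=M(x)-M(x')$ and $\|w\|\le\tv{Dw}$. For $x\in\Q$ and $s>0$ put
\[
\mathcal V(x,s)=\{w:x+[-s,1]w\subset\Q\}=\{w:-M(x)\le Dw\le M(x)/s\}.
\]

\begin{lemma}\label{lem:tv}
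Let $g,g'$ have bounded variation, $v=\Pi_{\mathcal V(x,s)}g$ and $v'=\Pi_{\mathcal V(x',s')}g'$. Then
\[
\tv{D(v-v')}\le\tv{D(g-g')}+2\tv{M(x)-M(x')}+2\tv{M(x)/s-M(x')/s'}.
\]
\end{lemma}
\begin{proof}
First suppose that $x,x',g,g'$ are constant on each of $N$ equal cells. Averaging over cells preserves the two constraint sets, so $v,v'$ are also constant on the cells. Now $D$ is an $(N+1)\times N$ difference matrix, and $DD^\top$ is the Laplacian of the path $0,\dots,N$. Write the constraints as $\alpha\le Dv\le\beta$ and $\alpha'\le Dv'\le\beta'$, and put $e_i=|\alpha_i-\alpha_i'|+|\beta_i-\beta_i'|$.

The optimality conditions give $g-v=D^\top\lambda$, where $\lambda_i>0$ implies $(Dv)_i=\beta_i$ and $\lambda_i<0$ implies $(Dv)_i=\alpha_i$. Define $\lambda'$ likewise. Put
\[
\nu=\lambda-\lambda',\quad\chi_i=\sgn\nu_i,\quad r=DD^\top\nu,\quad h=D(g-g'),\quad d=D(v-v')=h-r.
\]
If $\nu_i>0$, then $\lambda_i>0$ or $\lambda_i'<0$, and in either case $d_i\ge-e_i$. By symmetry $\chi_id_i\ge-e_i$ for all $i$. Therefore
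\[
|d_i|\le|h_i|-\chi_ir_i+2e_i\quad\text{if }\chi_i\ne0,\qquad|d_i|\le|h_i|+|r_i|\quad\text{if }\chi_i=0.
\]
Summation by parts gives
\[
\sum_i\chi_ir_i=\sum_{i=1}^N(\chi_i-\chi_{i-1})(\nu_i-\nu_{i-1})\ge\sum_{i:\chi_i=0}|r_i|.
\]
For the inequality, note that all terms in the middle are nonnegative, and keep the edges on which $\nu$ vanishes at exactly one endpoint. Hence $\sum|d_i|\le\sum|h_i|+2\sum e_i$, as required.

In general, replace $x,x',g,g'$ by their averages $\Pi_N(\cdot)$ over $N=2^m$ equal cells. This does not increase the right hand side. Indeed, the masses of $M(\Pi_Nx)$ and $D\Pi_Ng$ are the integrals of the piecewise linear hat functions against $M(x)$ and $Dg$, and the hat functions form a partition of unity. Let $v_N,v_N'$ be the resulting projections. Since $\Pi_Nv\in\mathcal V(\Pi_Nx,s)$, we have $\|v_N-\Pi_Ng\|\le\|v-g\|$. Accumulation points of $(v_N)$ lie in $\mathcal V(x,s)$, so they equal $v$. By compactness $v_N\to v$, and likewise $v_N'\to v'$. Lower semicontinuity of total variation completes the proof.
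\end{proof}

Suppose now that condition (i) of Theorem \ref{thm:positive} holds. Write the first CPC as $C_1=\ox+[-s,1]v$ with $s>0$ and $v\ne0$, and define $\theta$ by $\Pi_{C_1}x=\ox+\theta(x)v$. Uniqueness implies $\int\theta^2\dd\mu>0$. Put
\[
g=\frac{\int\theta(x)(x-\ox)\dd\mu}{\int\theta^2\dd\mu},\qquad\tilde g_n=\frac{\int\theta(x)(x-\ox_n)\dd\mu_n}{\int\theta^2\dd\mu}.
\]

\begin{lemma}\label{lem:first}
We have $v=\Pi_{\mathcal V(\ox,s)}g$. Almost surely, any first empirical CPCs can be written for large $n$ as $C_{n,1}=\ox_n+[-s_n,1]v_n$, where
\[
s_n\to s,\qquad v_n\to v,\qquad v_n=\Pi_{\mathcal V(\ox_n,s_n)}g_n,\qquad\tv{D(g_n-\tilde g_n)}\to0.
\]
\end{lemma}
\begin{proof}
Theorem \ref{thm:global}, Proposition \ref{prop:wstable} and uniqueness give $C_{n,1}\to C_1$. This yields the parametrization with $s_n\to s$ and $v_n\to v$. The corresponding scores $\theta_n$ converge to $\theta$ uniformly on $\Q$. Every $w\in\mathcal V(\ox_n,s_n)$ gives a competing segment $\ox_n+[-s_n,1]w$. So $v_n$ minimizes $\int\|x-\ox_n-\theta_n(x)w\|^2\dd\mu_n$ over this set. Completing the square shows that $v_n$ is the projection of
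\[
g_n=\frac{\int\theta_n(x)(x-\ox_n)\dd\mu_n}{\int\theta_n^2\dd\mu_n}.
\]
The same argument applies to $v$. The last assertion follows from $\tv{D(x-\ox_n)}\le2(b-a)$.
\end{proof}

Below, $A_n=\ox_n+v_n$ and $B_n=\ox_n-s_nv_n$ are the endpoints of $C_{n,1}$, and $A,B$ are their limits.

\subsubsection{Proof of Theorem \ref{thm:negative}}

Put $f=\mathbf 1_{(0,1/2)}$ and $h(r)=\mathbb P(U<r)$. The two summands of the random quantile function are independent and have disjoint supports. So $f$ is an eigenvector of the covariance with eigenvalue $1/8$, and the other eigenvalues sum to at most $1/16$. The data project onto the principal line at $A=-f+h/2$ and $B=h/2$. The intersection of this line with $\Q$ is $[A,B]$, which is therefore the unique first CPC. In the notation above, $s=1$ and $\theta=2\xi-1$. The parallelogram $\{-tf+t'h:t,t'\in[0,1]\}\subset\Q$ contains $[A,B]$, so
\[
J(C_2;\mu)\le\mathbb E\|\zeta(\mathbf 1_{(U,1)}-h)\|^2=\tfrac12\int_0^1h(1-h)=\tau/12.
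\]

Let $\pi_n$ be the fraction of the sample with $\xi_i=1$. Let $A_n^*$ and $B_n^*$ be the means of the subsamples with $\xi_i=1$ and $\xi_i=0$. Put $g_n'=A_n^*-\ox_n$ and $s_n'=\pi_n/(1-\pi_n)$. Then $\ox_n-s_n'g_n'=B_n^*$, so $g_n'$ is its own projection onto $\mathcal V(\ox_n,s_n')$. Also $\tilde g_n=2\pi_ng_n'$, and $\pi_n\to1/2$ almost surely. Lemmas \ref{lem:tv} and \ref{lem:first} give $\tv{D(v_n-g_n')}\to0$. Hence
\begin{equation}\label{eq:clusters}
\tv{M(A_n)-M(A_n^*)}+\tv{M(B_n)-M(B_n^*)}\to0.
\end{equation}

Consider three affine functions on $\Q$:
\[
\phi(z)=-2\int_0^{1/2}z,\qquad\psi(z)=8\int_{7/8}^1z-4\int_{1/2}^{3/4}z,\qquad\omega_n(z)=M(z)\{U_i:i\le n,\ \xi_i=0\}.
\]
Monotonicity gives $0\le\omega_n\le\psi$ on $\Q$. The $U_i$ are almost surely distinct, so $\omega_n(A_n^*)=0$, while $\omega_n(B_n^*)\to1/2$. Put $\Psi_n=(1,\phi,\psi,\omega_n)$. By \eqref{eq:clusters},
\[
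\Psi_n(A_n)\to(1,1,\tfrac12,0),\qquad\Psi_n(B_n)\to(1,0,\tfrac12,\tfrac12).
\]
If $y_0,y_1\in\Q$ satisfy $\|y_0\|\le\epsilon$ and $\|y_1+f\|\le\epsilon$, then
\[
\Psi_n(y_0)=(1,0,0,0)+O(\epsilon),\qquad\Psi_n(y_1)=(1,1,0,0)+O(\epsilon),
\]
with absolute constants. The four displayed constant vectors are linearly independent. So there is an absolute $\epsilon>0$ such that, for large $n$, any such $y_0,y_1,A_n,B_n$ are affinely independent.

Since $C_{n,2}$ contains $A_n,B_n$ and has dimension at most $2$, it is at distance at least $\epsilon$ from $0$ or from $-f$. Each of these points has $\mu$-measure $1/4$. Thus $J(C_{n,2};\mu)\ge\epsilon^2/4$ for large $n$. The two lower limits agree by \eqref{eq:lip}.\qed

\subsubsection{Proof of Theorem \ref{thm:positive}}

The map $x\mapsto\mathrm dM(x)/\mathrm d\rho$ is bounded and takes values in the separable space $L^1(\rho)$. It is measurable, because its distance from any fixed element is lower semicontinuous in $x$. The strong law in $L^1(\rho)$, applied to $M(x)$ and $\theta(x)M(x)$, gives almost surely
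\[
\tv{M(\ox_n)-M(\ox)}\to0,\qquad\tv{D(\tilde g_n-g)}\to0.
\]
Lemmas \ref{lem:tv} and \ref{lem:first} then give $\tv{D(v_n-v)}\to0$. Hence
\begin{equation}\label{eq:ends}
\tv{M(A_n)-M(A)}+\tv{M(B_n)-M(B)}\to0.
\end{equation}

It remains to verify (R) for the sets $C_{n,1}\to C_1$ with $k=2$. By approximation from inside and a diagonal argument, it suffices to treat a two dimensional convex polygon $K$ with $C_1\subset K\subset\Q$. Uniqueness of $C_1$ implies that the line through $A$ and $B$ meets $K$ exactly in $[A,B]$.

Let $\Lambda$ be the polyhedral cone of affine functions on $\aff K$ that are nonnegative on $K$, and fix a Euclidean norm on these functions. Since the line leaves $K$ at $A$, one of the inequalities defining $K$ is tight at $A$ and strict at $B$. The same holds with $A$ and $B$ exchanged. So $\ell\mapsto(\ell(A),\ell(B))$ maps $\Lambda$ onto $[0,\infty)^2$. For $\ell\in\Lambda$ and $\alpha,\beta\ge0$, let $\ell[\alpha,\beta]$ be the element of $\Lambda$ nearest to $\ell$ among those taking the values $\alpha,\beta$ at $A,B$. By Hoffman's bound (Appendix \ref{app:misc}), it depends continuously on $(\ell,\alpha,\beta)$, and
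\begin{equation}\label{eq:hoffman}
|\ell[\alpha,\beta]-\ell|\le c_K\big(|\alpha-\ell(A)|+|\beta-\ell(B)|\big).
\end{equation}

Choose a finite measure $\rho'$ dominating all $M(A_n)$, all $M(B_n)$, and $M(z)$ for the vertices $z$ of $K$. Then $M(z)(\mathrm dr)=\ell_r(z)\rho'(\mathrm dr)$ for $z\in K$, where $r\mapsto\ell_r\in\Lambda$ is measurable. Let $\alpha_n,\beta_n$ be the densities of $M(A_n),M(B_n)$, and define
\[
M_n(z)(\mathrm dr)=\ell_r[\alpha_n(r),\beta_n(r)](z)\,\rho'(\mathrm dr),\qquad z\in K.
\]
These measures are nonnegative and affine in $z$, with $M_n(A)=M(A_n)$ and $M_n(B)=M(B_n)$. By \eqref{eq:ends} and \eqref{eq:hoffman}, $M_n(z)\to M(z)$ in total variation, uniformly on $K$.

For large $n$, rescale each $M_n(z)$ to have mass $b-a$. The result is a compact convex set of dimension at most $2$, because it is a base of a convex cone of dimension at most $3$. Its image $C_n'$ under $M^{-1}$ belongs to $CC_2(\Q)$, contains $[A_n,B_n]$, and satisfies $K\subset\Li C_n'$. Theorem \ref{thm:abstract} completes the proof.\qed

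\section{Miscellaneous results}\label{app:misc}

We have used the following standard facts.
\begin{itemize}
\item[(i)] Every sequence of closed convex subsets of $\R^k$ containing $0$ has a subsequence whose distance functions converge locally uniformly to that of a closed convex set \citep[Chapter 4]{RW98}.
\item[(ii)] Averages of i.i.d.\ Bochner integrable random elements of a separable Banach space converge almost surely in norm to their mean \citep[Chapter 7]{LT91}.
\item[(iii)] On a Polish space, convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments \citep[Theorem 6.9]{V08}. In particular, the empirical measures of $\mu\in\mathcal P_2(X)$ converge to $\mu$ in $W_2$ almost surely.
\item[(iv)] For each matrix $G$ there is a constant $c_G$ such that, whenever $P=\{y:Gy\le h\}$ is nonempty, $\ds(x,P)\le c_G|(Gx-h)_+|$ for all $x$ \citep{H52}. In particular, nonempty $P$ is Lipschitz in $h$ for the Hausdorff distance.
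\end{itemize}

\end{document}
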